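\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=3cm, bottom=2cm, left=3cm, right=2cm]{geometry}

\def\LL{\mathcal L}
\def\PP{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Counting Proofs of the Guarantees for the SCAR Test\\ in Positive-Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) learning only some positive instances carry a label, and many methods require that these be selected completely at random (SCAR). Teisseyre, Furma\'nczyk and Mielniczuk introduced a test of this assumption and supported it with three theorems. The last one bounds from below the probability that the $k$ highest-scoring unlabeled instances are all positive. We prove it at full strength by counting the orderings of a single list. The argument needs no correlation inequality and no distribution theory of order statistics, and it yields the best possible bound. The other two theorems cannot be proved in full as printed: we give counterexamples to the type I error bound in the first and to the convergence rate in the second. We correct both and give short, self-contained proofs of the corrected statements.
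\end{abstract}

\section{Introduction}

Positive-unlabeled (PU) data arise when positive cases are sometimes recorded and negative cases never are \cite{BekkerDavis,ElkanNoto}. A disease register is an example, since a person missing from it may be healthy or merely undiagnosed. Inference from such data is easiest under the SCAR (Selected Completely at Random) assumption, which gives all positive cases the same chance of being labeled.

Teisseyre, Furma\'nczyk and Mielniczuk \cite{TFM} proposed a test of SCAR. It completes the labeled set with the highest-scoring unlabeled instances and then compares the observed labels with simulated ones. He, Liang and Liu \cite{He} later treated the case of an unknown class prior. The validity of simulation-based tests in general is studied in \cite{Dwass,PhipsonSmyth,HemerikGoeman} and, beyond the exchangeable case, in \cite{BarberRamdas}.

The theory in \cite{TFM} consists of three theorems. Theorem 1 concerns the type I error, and Theorems 2 and 3 concern the instances added to the labeled set. None is designated as the main one, so we treat all three and keep their numbers. We refer throughout to the arXiv version.

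Our main contribution is a proof of Theorem 3, the only one of the three that is true in its entirety as printed. From published results it can be derived in two ways. The first applies the correlation inequality for increasing functions of independent variables \cite{EPW} to the order statistics and then computes their means. The second starts from the formula for product moments of uniform order statistics \cite[Chapter 3]{DavidNagaraja}, which comes from integrating their joint density. We replace these tools by the fact that the first of $N$ randomly ordered numbers is the largest with probability $1/N$. The proofs of Theorem 3 and of Theorem 2(ii)--(iii) in \cite{TFM} are deferred to a supplement that was not available to us, so our comparison is with the two derivations just described.

Theorem 1 and Theorem 2(i) are false as printed, and for these we prove corrected statements only. In Theorem 2(i), Bickel's asymptotic moment theorem \cite{Bickel}, on which the original proof rests, is replaced by a count of ranks. The proof of the corrected Theorem 1 is the standard one for Monte Carlo tests, and we claim no novelty for it.

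\section{Background}

\subsection{Positive-unlabeled learning}

We use the notation of \cite{TFM}. An instance has features $X\in R^d$, a hidden class $Y\in\{0,1\}$ and an observed label indicator $S\in\{0,1\}$ with $S\le Y$. Let $\pi=P(Y=1)$ and $c=P(S=1|Y=1)$, and put
\[
y(x)=P(Y=1|X=x),\quad s(x)=P(S=1|X=x),\quad \widetilde y(x)=P(Y=1|S=0,X=x).
\]
In an iid sample of size $n$, the positive set is $\PP=\{i:Y_i=1\}$ and the labeled set is $\LL=\{i:S_i=1\}$.

\subsection{SCAR assumption}

The following assumption is in force throughout.

\begin{assumption}[SCAR]
$P(S=1|X=x,Y=1)=c$ for all $x$.
\end{assumption}

Thus, given all features and classes in the sample, the labels $S_i$, $i\in\PP$, are independent Bernoulli($c$) variables. Moreover $s(x)=cy(x)$.

\section{Verifying the SCAR assumption}

\subsection{Testing procedure}

The test of \cite{TFM} takes $\pi$ as known and sets $\widehat c=|\LL|/(n\pi)$. Its first step estimates $\PP$ by adding to $\LL$ the $n\pi(1-\widehat c)$ unlabeled instances with the largest estimated $s(x)$. Its second step draws artificial labeled sets $\LL_1,\ldots,\LL_B$, each of which keeps every element of the estimated positive set independently with probability $\widehat c$.

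As in \cite{TFM}, we analyze the second step with the true set $\PP$ in place of its estimate. Put $\LL_0=\LL$, and let $T_b$ be the value of a statistic $T$ that compares the features in $\LL_b$ with those in $\PP$. Where $T$ is undefined, for instance on an empty sample, it is given a fixed value. The p-value is
\[
\widehat p=\#\{1\le b\le B:T_b\ge T_0\}/B .
\]
Theorem 1 of \cite{TFM} asserts that
\begin{equation}\label{claim1}
P(\widehat p<t)\le t,\qquad t\in(0,1).
\end{equation}

\subsection{Selection of positive observations}\label{sec:selection}

The first step is analyzed in the following setting, also taken from \cite{TFM}. The pairs $(X_i,Y_i)$, $i=1,\ldots,m$, are iid from $P_{X,Y|S=0}$, the function $s$ is known, and $s(X)$ has a continuous distribution. We take $0<c<1$, since otherwise $s$ or $\widetilde y$ vanishes identically and defines no ranking. Then
\[
\widetilde y(x)=\frac{y(x)-s(x)}{1-s(x)}=\frac{1-c}{c}\cdot\frac{s(x)}{1-s(x)}
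\]
is strictly increasing in $s(x)$. So the scores $Z_i=\widetilde y(X_i)$ rank the instances exactly as the $s(X_i)$ do, and they have a continuous cdf $F$. Let $F^{-1}(u)=\inf\{z:F(z)\ge u\}$.

Order statistics are numbered from the top, $Z_{(1)}>\cdots>Z_{(m)}$. The concomitant $Y_{[i]}$ is the class of the instance with score $Z_{(i)}$. Theorem 2(i) of \cite{TFM} asserts that if $F$ has a continuous density and $k/m\to\alpha\in(0,1)$, then
\begin{equation}\label{claim2}
P(Y_{[k]}=1)=F^{-1}(1-\alpha)+O(m^{-1/2}).
\end{equation}

In \cite{TFM}, $F$ is defined as the cdf of $h(Z_i)$, where $h(z)=P(Y_i=1|Z_i=z)$. This is the same $F$, because
\begin{equation}\label{calibration}
h(Z_i)=E\big[E(Y_i|X_i)\,\big|\,Z_i\big]=Z_i\quad\text{almost surely.}
\end{equation}
In particular, no assumption on $h$ is needed.

\section{Theoretical justifications}

We begin with the type I error and then turn to the selected instances. The proof of Theorem \ref{thm3} uses only Lemma \ref{lem} and can be read first.

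Inequality (\ref{claim1}) fails for two reasons, both shown in Section \ref{sec:ex1}. Sampling with $\widehat c$ does not make $T_0,\ldots,T_B$ exchangeable, and $\widehat p$ can equal zero. Once these points are repaired, the usual rank argument \cite{Dwass,HemerikGoeman} applies.

\begin{theorem}\label{thm1}
Suppose that, given the sample, $\LL_1,\ldots,\LL_B$ are drawn independently in one of two ways:
\begin{enumerate}[label=(\alph*)]
\item each element of $\PP$ is kept independently with the true probability $c$;
\item a subset of $\PP$ of size $|\LL|$ is chosen uniformly.
\end{enumerate}
Let $p^+=(1+B\widehat p)/(B+1)$. Then for every statistic $T$ and every $t\in(0,1)$,
\[
P(p^+\le t)\le t,\qquad P(\widehat p<t)\le\frac{\lceil tB\rceil}{B+1}.
\]
\end{theorem}

\begin{proof}
Condition on all features and classes, and in case (b) also on $|\LL|$. By SCAR the sets $\LL_0,\ldots,\LL_B$ are then iid. Hence the ranks $R_j=\#\{0\le b\le B:T_b\ge T_j\}$, $j=0,\ldots,B$, have a common distribution. For $r\ge0$, at most $r$ indices satisfy $R_j\le r$, because the one among them with the smallest $T_j$ counts them all in its rank. Taking expectations gives $P(R_0\le r)\le r/(B+1)$. As $R_0=1+B\widehat p$, the two claims are the cases $r=t(B+1)$ and $r=\lceil tB\rceil$.
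\end{proof}

Variant (b) does not require $c$. With either variant, the inequality in (\ref{claim1}) holds whenever $tB$ is an integer. This covers the choice $B=300$, $t=0.05$ made in \cite{TFM}.

We now pass to the setting of Section \ref{sec:selection}. The standard quantile construction expresses both scores and classes through uniform variables.

\begin{lemma}\label{lem}
Let $U_1,\ldots,U_m,V_1,\ldots,V_m$ be independent and uniform on $(0,1)$. Without changing the joint law of the pairs $(Z_i,Y_i)$, we may take
\[
Z_i=F^{-1}(U_i),\qquad Y_i=\mathbf 1\{V_i<Z_i\}.
\]
Then $U_i=F(Z_i)$, and the $Z_i$ are in the same order as the $U_i$.
\end{lemma}

\begin{proof}
The pairs so defined are iid, $Z_i$ has cdf $F$, and $P(Y_i=1|Z_i)=Z_i$, as (\ref{calibration}) requires. Continuity of $F$ gives $F(F^{-1}(u))=u$, so $F^{-1}$ is strictly increasing.
\end{proof}

Parts (ii) and (iii) of the next theorem are as in \cite{TFM}. Part (i) gives (\ref{claim2}) when the density is positive at the quantile and $k/m=\alpha+O(m^{-1/2})$. Section \ref{sec:ex2} shows that neither condition can be dropped. Part (iii) amounts to the classical fact that order statistics are nonnegatively correlated \cite{Bickel,EPW}, and we include a proof for completeness.

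\begin{theorem}\label{thm2}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha\in(0,1)$ and suppose that $F$ has a positive derivative at $q=F^{-1}(1-\alpha)$. There is a constant $C=C(F,\alpha)$ such that for all $1\le k\le m$,
\[
|P(Y_{[k]}=1)-q|\le C\big(|k/m-\alpha|+m^{-1/2}\big).
\]
\item If $l\le k$, then $P(Y_{[l]}=1)\ge P(Y_{[k]}=1)$.
\item For all $k,l\le m$, $P(Y_{[k]}=1,Y_{[l]}=1)\ge P(Y_{[k]}=1)P(Y_{[l]}=1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $U_1,\ldots,U_m$, the $Y_{[i]}$ are independent Bernoulli variables with means $Z_{(i)}$. Thus $P(Y_{[k]}=1)=EZ_{(k)}$, which proves (ii).

For (i), note that $|z-q|/|F(z)-F(q)|$ is bounded on $[0,1]\setminus\{q\}$. Near $q$ this follows from $F'(q)>0$, and away from $q$ from the monotonicity of $F$. Calling the bound $C$, we get
\begin{equation}\label{lip}
|EZ_{(k)}-q|\le C\,E|U_{(k)}-(1-\alpha)|.
\end{equation}
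Now $V_1<U_{(k)}$ means that $V_1$ is not among the $k$ largest of $U_1,\ldots,U_m,V_1$. Likewise $\max(V_1,V_2)<U_{(k)}$ means that neither $V_1$ nor $V_2$ is among the $k$ largest of $U_1,\ldots,U_m,V_1,V_2$. The probabilities of these two events are
\[
\mu:=EU_{(k)}=1-\frac{k}{m+1},\qquad EU_{(k)}^2=\mu\Big(1-\frac{k}{m+2}\Big).
\]
So $U_{(k)}$ has variance $\mu(1-\mu)/(m+2)\le 1/(4m)$. The expectation on the right of (\ref{lip}) is therefore at most $|k/(m+1)-\alpha|+1/(2\sqrt m)\le|k/m-\alpha|+m^{-1/2}$.

In (iii) the case $k=l$ is trivial, and for $l<k$ the claim reads $\mathrm{Cov}(Z_{(l)},Z_{(k)})\ge0$. Given $U_{(l)}=u$, the $m-l$ smaller $U_i$ form a uniform sample on $(0,u)$. Hence
\[
g(u):=E(Z_{(k)}|U_{(l)}=u)=EF^{-1}(uW),
\]
where $W$ is the $(k-l)$th largest of $m-l$ independent uniform variables on $(0,1)$. Both $g$ and $F^{-1}$ are nondecreasing, so for independent copies $\xi,\xi'$ of $U_{(l)}$,
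\[
2\,\mathrm{Cov}(Z_{(l)},Z_{(k)})=E\big[(F^{-1}(\xi)-F^{-1}(\xi'))(g(\xi)-g(\xi'))\big]\ge0.\qedhere
\]
\end{proof}

We come to the main result. Theorem 3 of \cite{TFM} has the same hypothesis, and its conclusion is the inequality between the outer terms of (\ref{main}).

\begin{theorem}\label{thm3}
Suppose that $F(z)\le z$ for $z\in[0,1]$. Then for $1\le k\le m$,
\begin{equation}\label{main}
P(Y_{[1]}=\cdots=Y_{[k]}=1)\ \ge\ \frac{m(m-1)\cdots(m-k+1)}{(m+k)(m+k-2)\cdots(m-k+2)}\ \ge\ \prod_{i=1}^k\Big(1-\frac{i}{m+1}\Big).
\end{equation}
The first inequality is an equality when $F(z)=z$ on $[0,1]$.
\end{theorem}

\begin{proof}
Since $U_i=F(Z_i)\le Z_i$, instance $i$ is positive whenever $V_i<U_i$. If $F(z)=z$, it is positive only then. So we compute the probability that $V_i<U_i$ for each of the $k$ top instances.

There are $m(m-1)\cdots(m-k+1)$ ways to name these instances in decreasing order, and all contribute equally. For the choice $1,\ldots,k$, the event says exactly that in the list
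\[
U_1,V_1,\ U_2,V_2,\ \ldots,\ U_k,V_k,\ U_{k+1},\ldots,U_m
\]
each of $U_1,\ldots,U_k$ exceeds everything to its right. The first entry is the largest with probability $1/(m+k)$, and given this, all orderings of the other entries remain equally likely. Delete the first two entries and repeat. After $k$ steps we obtain the probability
\[
\frac1{m+k}\cdot\frac1{m+k-2}\cdots\frac1{m-k+2},
\]
which proves the first inequality and the case of equality. The $k$ denominators have mean $m+1$, so their product is at most $(m+1)^k$. This gives the second inequality.
\end{proof}

The ingredients of this proof are old. Comparison with auxiliary uniform variables goes back to Bayes's billiard argument. The count is a special case of the hook length formula for trees \cite[Section 5.1.4]{Knuth}. The middle term of (\ref{main}) equals $E(U_{(1)}\cdots U_{(k)})$, a known moment \cite{DavidNagaraja}. What we add is the observation that the selection bound reduces to this one count.

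\section{Examples}

\subsection{Type I error}\label{sec:ex1}

Let $n=2$ and $\pi=c=1/2$. Take a single continuous feature, and let $T$ be the Kolmogorov--Smirnov distance between empirical distributions, the statistic recommended in \cite{TFM}. With probability $1/8$, both instances are positive and exactly one is labeled. On this event $T_0=1/2$ and $\widehat c=1$, so $\LL_b=\PP$ and $T_b=0$ for all $b\ge1$. Consequently
\[
P(\widehat p=0)\ge1/8\quad\text{for every }B,
\]
and (\ref{claim1}) fails at $t=0.05$.

Neither of the two repairs suffices alone. If we only replace $\widehat p$ by $p^+$, then $p^+=1/(B+1)$ on the same event, which is below $0.05$ for $B\ge20$. If we only replace $\widehat c$ by $c$, then still $P(\widehat p=0)\ge4^{-B}/8$, so (\ref{claim1}) fails for small $t$. The latter defect of uncorrected Monte Carlo p-values is well known \cite{PhipsonSmyth}.

\subsection{Rate of convergence}\label{sec:ex2}

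Every continuous distribution $F$ on $[0,1]$ occurs in a SCAR model. Indeed, let $\nu$ be its mean, and put $c=1/2$ and $\pi=2\nu/(1+\nu)$. Let $X$ have law $x\,dF(x)/\nu$ in the positive class and $(1-x)\,dF(x)/(1-\nu)$ in the negative class. By Bayes' formula, $\widetilde y(x)=x$ and $X$ has cdf $F$ given $S=0$. Both choices of $F$ below have densities continuous on $[0,1]$.

First let $F(z)=z$ and $k=\lfloor\alpha m+m^{3/4}\rfloor$ for large $m$. Then $k/m\to\alpha$, but $P(Y_{[k]}=1)=1-k/(m+1)$ differs from $1-\alpha$ by $(1+o(1))m^{-1/4}$. So (\ref{claim2}) fails.

Next let $\alpha=1/2$ and $m=2k-1$, and put
\[
F(z)=\tfrac12+\tfrac12(3z-1)^3\ \text{ on }[0,\tfrac13],\qquad
F(z)=\tfrac12+\tfrac1{16}(3z-1)^3\ \text{ on }[\tfrac13,1].
\]
The density vanishes only at $q=1/3$. With $D=2U_{(k)}-1$, the difference $Z_{(k)}-q$ equals $\frac23|D|^{1/3}$ for $D>0$ and $-\frac13|D|^{1/3}$ for $D<0$. Since $D$ is symmetric,
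\[
P(Y_{[k]}=1)-q=\tfrac16E|D|^{1/3}.
\]
By the central limit theorem for the sample median, $\sqrt m\,D$ converges in law to $N(0,1)$. The error is thus at least of order $m^{-1/6}$, and (\ref{claim2}) fails again.

\subsection{Discussion}

Since the uniform $F$ occurs in a SCAR model, the middle term of (\ref{main}) is the best possible bound for all $k$ and $m$. The gain over the original bound can be exponential: for $k=m$ the two bounds are $2^{-m}$ and $m!/(m+1)^m=e^{-m+o(m)}$.

The hypothesis $F(z)\le z$ is nevertheless strong, as it forces $P(Y=1|S=0)=EZ_1\ge1/2$. The numerical illustration in \cite{TFM} has $\pi=0.2$ and $c=0.8$. There this probability is $1/21$, so Theorem \ref{thm3} does not apply.

\section{Conclusions}

The joint guarantee for the instances selected by the SCAR test follows, in its optimal form, from one count of orderings and the inequality between arithmetic and geometric means. The rate for a single selected instance also has an elementary proof, but it needs two conditions missing from the original statement. When the positive set is known, the type I error is controlled at every level if the observed labels are permuted within that set and $p^+$ is used as the p-value. Our results do not address the error caused by estimating the positive set, nor the large-sample validity of the unmodified test.

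\end{document}
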